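# When can standard errors be learned without the true interference network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on social platforms are often analyzed with a surrogate network, because the true interference network is not observed. The missing edges affect the variance of an estimator as well as its mean. We ask for which surrogates the variance of the pseudo inverse estimator can be consistently estimated from one experiment, whatever the true network is. We work in the outcome model of Jiang, Deng, Wang and Wang (2024), with a growing surrogate degree and no assumed relation between the two networks. Our results are as follows: (1) For surrogates with $n$ units, degrees at most $d$, and at most $c$ common neighbors per pair, consistent variance estimation is always possible if and only if $c+\sqrt{c\log n}=o(d)$. (2) A variance estimator that runs in linear time is always consistent if and only if the surrogate has no approximate symmetries, a condition that sparse random surrogates satisfy. (3) On every surrogate, twice an observable sum of squares is asymptotically conservative, and on some surrogates no procedure can avoid this factor of two.

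## 1 Introduction

An A/B test reports an estimate and a standard error. When users influence one another, both depend on the interference network, which a platform rarely knows. Jiang et al. (2024) model this situation with a *surrogate network* built from observable interactions, and study the pseudo inverse estimator computed from it. Their guarantee for variance estimation has two error terms that need not vanish. One is proportional to the share $\delta$ of interference that the surrogate misses, and the other comes from heterogeneous effects.

This suggests that a reliable standard error requires an accurate surrogate. We ask whether the shape of the surrogate can substitute for its accuracy. *For which surrogates can the variance be learned when nothing is known about the true network?* An answer in terms of shape is useful because the experimenter can inspect the surrogate, whereas $\delta$ is unobserved.

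The answer rests on one observation. To leading order, the variance is the mean of an observable sum of squares plus a second term. The second term is large only when the interference maps the surrogate approximately onto itself. The problem is therefore to decide whether the surrogate has few enough approximate symmetries that one experiment can examine them all.

We make three contributions. (1) We find the exact threshold, in degree and neighborhood overlap, at which this becomes possible. For bounded overlap it lies at $d\asymp\sqrt{\log n}$. (2) We characterize the surrogates on which a simple estimator already suffices. (3) We show that a factor of two protects against unknown interference on every surrogate, and that this factor is sharp.

Section 2 reviews earlier work and Section 3 states the model. Section 4 decomposes the variance. Section 5 contains the main results, and Section 6 concludes. Proofs are in the Appendix.

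## 2 Related works

The pseudo inverse estimator is due to Cortez-Rodriguez et al. (2023) and Eichhorn et al. (2024); see also Hu et al. (2022). Variance estimators under interference are usually conservative and use a known interference structure (Aronow and Samii, 2017; Wang and Li, 2025; Park and Wager, 2026b). Leung (2022) assumes instead that interference decays along an observed network. Sävje et al. (2021) allow unknown interference and inflate the variance by factors that depend on its extent. Sävje (2024) shows that coordinated specification errors can make variance estimators anticonservative, and asks whether a nontrivial conservative estimator exists under unknown interference. We treat this question within a smooth outcome class.

The closest results are those of Jiang et al. (2024) and Lu et al. (2024). The former estimate the variance up to relative error $O(\delta)$ plus a heterogeneity term. They assume $d^6=o(n)$, a third-difference condition, and a variance of order $d^2/n$. The latter assume linear outcomes and a true network contained in the observed one. They obtain a variance formula, asymptotic normality in dense networks, and conservative variance estimators, including doubled ones. Our Lemmas 1 and 3 are counterparts of their formula and limit theorem, and serve here as tools. Park and Wager (2026a) prove and survey further limit theorems for dense networks. We know of no earlier characterization of when the variance can be learned under an arbitrary true network.

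Several techniques are borrowed. Covering the set of gradients of a function is an idea of Chatterjee and Dembo (2016). Our cover combines Maurey's sampling argument, Corrádi's counting argument, and seeds as used in graph matching (Yartseva and Grossglauser, 2013). Proposition 1 is a variant of the robust asymmetry of random graphs (O'Donnell et al., 2014). The lower bounds use an additive version of the graphs of Füredi (1996) and a second moment calculation from database alignment (Elimelech and Huleihel, 2023). The normal approximation follows Chatterjee (2008) and Privault and Torrisi (2015).

## 3 Setup

There are $n$ units with treatments $z\in\{0,1\}^n$ and fixed potential outcome functions $Y_i(z)$. The experimenter sees one draw of $z$ and the vector $Y=Y(z)$.

### 3.1 Surrogate Network

The surrogate is a known symmetric binary matrix $G$ with $G_{ii}=1$. Its neighborhoods are $\mathcal M_i=\{k:G_{ik}=1\}$.

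**Assumption 1 (Degree and overlap).** The integers $3\le c\le d$ satisfy $|\mathcal M_i|\le d$ and $|\mathcal M_i\cap\mathcal M_j|\le c$ for all $i\ne j$. As $n\to\infty$, we have $d\to\infty$ and $d=o(n)$.

The overlap bound $c$ may depend on $n$. The choice $c=d$ places no restriction on overlap.

### 3.2 Design of Experiment

Treatments are independent Bernoulli$(p)$ variables, with $p\in(0,1)$ fixed. Put $s=\sqrt{p(1-p)}$ and $x_k=(z_k-p)/s$. Let $\bar x\ge1$ be the largest possible value of $|x_k|$. For a function $F$ of $z$, write $F^{k\to b}$ for $F$ with $z_k$ set to $b$, and define
$$\partial_kF=s\,(F^{k\to1}-F^{k\to0}).$$

### 3.3 Potential Outcomes

**Assumption 2 (Potential outcomes).** There are a constant $K$ and a nonnegative matrix $W=(w_{ik})$, with all row and column sums at most $K$, such that for all $z$, $i$ and $k\ne l$,
$$|Y_i|\le K,\qquad |\partial_kY_i|\le w_{ik},\qquad|\partial_k\partial_lY_i|\le w_{ik}w_{il}.$$

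We call this class $\mathcal Y(K)$. Up to rescaling $W$, it is given by Assumptions 1 and 2 of Jiang et al. (2024). Neither $K$ nor $W$ is known. The true network may be complete, or may share no edge between distinct units with $G$. Throughout, $C$ denotes a constant depending only on $K$ and $p$.

## 4 Estimator

The pseudo inverse estimator is
$$\hat\tau=\frac1n\sum_iY_i\sum_{k\in\mathcal M_i}\Big(\frac{z_k}p-\frac{1-z_k}{1-p}\Big)=\frac{S}{ns},\qquad S=Y^\top Gx .$$
Its mean is the average total marginal effect along surrogate edges. This equals the total treatment effect when outcomes are linear and $G$ contains the true network. Jiang et al. (2024) analyze the difference in other cases. Our object is $V=\operatorname{Var}(S)=n^2s^2\operatorname{Var}(\hat\tau)$.

### 4.1 Variance

Let $J_{il}=E(\partial_lY_i)=E(Y_ix_l)$ be the matrix of mean marginal effects. Define
$$\hat V_0=\|GY\|^2,\qquad V_0=E\hat V_0,\qquad Q(J)=\operatorname{tr}(GJGJ)=\sum_{i,k,l,j}G_{ik}G_{lj}J_{il}J_{jk},$$
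and put $\Lambda=V_0+nd$.

**Lemma 1 (Variance decomposition).** Under Assumptions 1 and 2,
$$|V-V_0-Q(J)|\le \frac{C\Lambda}{\sqrt d},\qquad |Q(J)|\le\min\{V_0,K^2nd\},\qquad \operatorname{Var}(\hat V_0)\le \frac{C\Lambda^2d}{n}.$$
In particular, $\Lambda\asymp V+nd$ for large $n$.

*Proof.* See Appendix A.2.

Only $Q(J)$ remains to be estimated. To see what it measures, take two copies of a graph, and let each unit's outcome be the standardized treatment of its counterpart in the other copy. Every product $x_ix_k$ in $S$ then occurs twice, so $V=2V_0$. The observed outcomes, taken alone, look like independent noise.

### 4.2 Scale of the Variance

**Assumption 3 (Non-degeneracy).** $\liminf V/(nd)>0$.

This asks that $\operatorname{Var}(\hat\tau)$ be at least of order $d/n$, whereas Jiang et al. (2024) require order $d^2/n$. Lemma 1 immediately settles their regime when the degree grows.

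**Corollary 1.** Under Assumptions 1 and 2, if $V/(nd)\to\infty$, then $\hat V_0/V\to1$ in probability.

The difficult case is $V\asymp nd$. It arises naturally once outcomes are centered. For example, if $G$ is regular with nontrivial eigenvalues $O(\sqrt d)$, then $V=O(nd)$ whenever $\sum_iEY_i=0$.

**Remark 1 (Centering).** Subtracting fixed bounded baselines preserves $E\hat\tau$ and Assumption 2. One may also subtract the sample mean $\bar Y$. All consistency and coverage statements below then hold with $V$ computed from $Y_i-E\bar Y$; see Appendix A.9.

## 5 Inference

Fix a sequence of surrogates. We call an estimator $\hat V=\hat V(G,z,Y)$ **universally consistent** if $\hat V/V\to1$ in probability for every $K$ and every sequence of outcomes in $\mathcal Y(K)$ that satisfies Assumption 3. Sequences of outcomes may be indexed by any infinite set of values of $n$.

**Theorem 1 (Threshold).** Let $3\le c\le d$, $d\to\infty$ and $d=o(n)$. A universally consistent variance estimator exists for every sequence of surrogates satisfying Assumption 1 if and only if
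$$c+\sqrt{c\log n}=o(d).$$

*Proof.* See Appendix A.6. The two directions rest on Theorems 2 and 3.

### 5.1 Variance Estimator

Write $\langle B,M\rangle=\sum_{i,l}B_{il}M_{il}$. Let $\|M\|_{\rm rc}$ be the largest absolute row or column sum of $M$. Let $\|B\|_{\rm m}=\max_\pi\sum_i|B_{i\pi(i)}|$, with the maximum over permutations. Set
$$\epsilon=\sqrt{\frac{2c}d}+\Big(\frac{c\log n}{d^2}+\frac{\log^2d}{d}\Big)^{1/4}.$$

**Lemma 2 (Covering).** Under Assumption 1, suppose $\epsilon\le1$. There is a finite family $\mathcal B$ of matrices, depending only on $G$, $c$ and $d$, such that:

1. $\log|\mathcal B|\le C\epsilon^2n$, and $\|B\|_{\rm rc}\le2$ for all $B\in\mathcal B$;
2. for every signed permutation matrix $P$, some $B\in\mathcal B$ satisfies $\|GPG/d-B\|_{\rm m}\le C\epsilon n$.

*Proof.* See Appendix A.3.

Describing a permutation takes about $n\log n$ bits, while one experiment supports only about $e^{\epsilon^2n}$ simultaneous comparisons at accuracy $\epsilon$. The lemma closes this gap. The part of a permutation that preserves edges can be described by a few seeds, followed by short walks from the seeds to a sample of units.

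Since $E(Y^\top Bx)=\langle B,J\rangle$, we fit $J$ in these directions. Define
$$\ell(M)=\max_{B\in\mathcal B}|Y^\top Bx-\langle B,M\rangle|,\qquad \hat J\in\arg\min_M\{\ell(M)+\epsilon n\|M\|_{\rm rc}\},$$
and let $\hat V_{\rm scan}=\hat V_0+Q(\hat J)$.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, if $\epsilon\le1$, then with probability at least $1-2e^{-\epsilon^2n}$,
$$|Q(\hat J)-Q(J)|\le C\epsilon nd .$$
Consequently, $\hat V_{\rm scan}$ is universally consistent when $\epsilon\to0$.

*Proof.* See Appendix A.4.

The matrix $\hat J$ need not recover the true network. It only has to agree with $J$ in the directions that affect the variance.

### 5.2 Lower Bound

Let $a=1/(20\log(1/p_*))$, where $p_*=\min\{p,1-p\}$.

**Theorem 3 (Lower bound).** Let $G$ consist of $N=\lfloor n/m\rfloor$ disjoint copies of a graph $H$ on $m$ vertices with self-loops, together with isolated leftover units. Put $v_n=N\|H\|_F^2$. There are constants $K,\lambda>0$, depending only on $p$, with the following property. In each case below there are two priors on outcome functions, each giving probability $1-o(1)$ to $\mathcal Y(K)$, such that:

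1. If $m\le a\log n$, the two laws of $(z,Y)$ have total variation distance $o(1)$. The ratio $V/v_n$ tends in probability to $1$ under the first prior and to $2$ under the second.
2. If $H$ is complete and $a\log n\le m=o(n)$, the distance is at most $1/2$. The two limits are $1+\lambda^2$ and $1+2\lambda^2$.

*Proof.* See Appendix A.5.

The second prior pairs the copies at random and lets each respond to its partner's treatments. In part 1, this alone would be detectable from a symmetry in the histogram of treatment and outcome patterns. We hide the symmetry using a vanishing fraction of additional copies.

### 5.3 Asymmetric Surrogates

A cheaper estimator keeps only the direct effects in $Q$. With $U_i=Y_ix_i$, let
$$\hat V_{\rm lin}=\|GY\|^2+U^\top GU .$$
It takes time linear in the number of edges. Define the *symmetry index*
$$\rho(G)=\frac1{nd}\max_{\pi,\sigma}\#\{(i,k):G_{ik}=G_{\pi(i)\sigma(k)}=1,\ (\pi(i),\sigma(k))\ne(i,k)\},$$
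where $\pi$ and $\sigma$ range over permutations.

**Theorem 4.** Under Assumption 1, $\hat V_{\rm lin}$ is universally consistent if and only if $\rho(G)\to0$.

**Proposition 1.** Suppose the edges between distinct units are independent, with probabilities at most $q\to0$. Suppose the expected degrees are at most $\bar d$, where $\log n\le\bar d=o(n)$. With $d=\lceil9\bar d\rceil$, the degree bound holds with probability tending to one, and $\rho(G)\to0$ in probability.

*Proof.* See Appendix A.7 for both statements.

The proposition covers Erdős–Rényi surrogates and sparse random subgraphs of any fixed network. The outcomes and the true network may be chosen after the surrogate is drawn.

### 5.4 Hypothesis Testing

**Lemma 3 (Asymptotic normality).** Under Assumptions 1 to 3, the Wasserstein distance between $(S-ES)/\sqrt V$ and a standard normal variable is $O(\sqrt{d/n})$.

*Proof.* See Appendix A.8.

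**Corollary 2.** Under Assumptions 1 to 3, consider the interval $\hat\tau\pm z_{1-\alpha/2}\sqrt{\max(\hat V,0)}/(ns)$ for $E\hat\tau$, where $z_{1-\alpha/2}$ is a normal quantile. If $\hat V$ is universally consistent, its coverage tends to $1-\alpha$. If $\hat V=2\hat V_0$, its coverage is at least $1-\alpha-o(1)$ on every sequence of surrogates.

*Proof.* Lemma 1 gives $\Lambda\asymp V$ and $V\le2\hat V_0+o_p(V)$. Now apply Lemma 3. ∎

By part 1 of Theorem 3, any estimator that is asymptotically conservative on $\mathcal Y(K)$ must report at least $(2-o_p(1))V$ under the first prior. This holds although all but $o(n)$ of the outcomes under that prior are constants. The factor of two is therefore sharp.

The positive results do not use $G_{ii}=1$. They also apply to $G-I$, which gives the statistic that Jiang et al. (2024) use to test for interference.

**Remark 2 (Growing degree).** No universal multiple of $\hat V_0$ works at bounded degree. Take $G=I$ and $p=1/2$, and split the units into groups of size $m$. Let $Y_i$ be the product of $x_j$ over the other members of $i$'s group. These outcomes lie in $\mathcal Y(m)$, and $V=mV_0$.

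## 6 Conclusion

The accuracy of a surrogate governs the bias of the pseudo inverse estimator, but its shape alone can guarantee a correct standard error. When the degree dominates $c+\sqrt{c\log n}$, one experiment determines the variance under any true network. Otherwise there are surrogates on which interference can hide in a symmetry, and doubling $\hat V_0$ remains safe.

Three limitations should be noted. First, the intervals cover $E\hat\tau$, so an interval for the total treatment effect still needs a bias bound. Second, $\hat V_{\rm scan}$ searches a very large family, and we do not know whether a polynomial-time estimator reaches the threshold. Third, Theorem 1 is exact for classes defined by degree and overlap. An individual surrogate outside its range may still admit consistent estimation, for instance through Theorem 4.

## References

- Aronow, P. M., Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11.
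- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36.
- Chatterjee, S., Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.
- Cortez-Rodriguez, M., Eichhorn, M., Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *J. Causal Inference* 11.
- Eichhorn, M., Khan, S., Ugander, J., Yu, C. L. (2024). Low-order outcomes and clustered designs. arXiv:2405.07979.
- Elimelech, D., Huleihel, W. (2023). Phase transitions in the detection of correlated databases. *ICML.*
- Füredi, Z. (1996). New asymptotics for bipartite Turán numbers. *J. Combin. Theory A* 75.
- Hu, Y., Li, S., Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.
- Jiang, Y., Deng, L., Wang, Y., Wang, H. (2024). Causal inference in social platforms under approximate interference networks. arXiv:2408.04441.
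- Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.
- Lu, X., Li, H., Liu, H. (2024). Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv:2408.17205.
- O'Donnell, R., Wright, J., Wu, C., Zhou, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA.*
- Park, B., Wager, S. (2026a). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
- Park, B., Wager, S. (2026b). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.
- Privault, N., Torrisi, G. L. (2015). The Stein and Chen–Stein methods for functionals of non-symmetric Bernoulli processes. *ALEA* 12.
- Sävje, F. (2024). Causal inference with misspecified exposure mappings: separating definitions and assumptions. *Biometrika* 111.
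- Sävje, F., Aronow, P. M., Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.
- Wang, X., Li, S. (2025). Covariate adjustment cannot hurt. arXiv:2509.03050.
- Yartseva, L., Grossglauser, M. (2013). On the performance of percolation graph matching. *COSN.*

## Appendix A. Proofs

### A.1 Preliminaries

Let $E_k$ average over $z_k$. Then $F=E_kF+x_k\partial_kF$ and $E_k(x_kF)=\partial_kF$. The martingale decomposition and the Cauchy–Schwarz inequality give
$$F-EF=\sum_kx_kE(\partial_kF\mid z_1,\dots,z_{k-1}),\qquad|\operatorname{Cov}(F,F')|\le\sum_k\|\partial_kF\|_{L^2}\|\partial_kF'\|_{L^2}.\tag{A1}$$
If $|\partial_kF|\le b_k$ everywhere, McDiarmid's inequality gives
$$P(|F-EF|>t)\le2\exp\Big(-2s^2t^2\Big/\sum_kb_k^2\Big).\tag{A2}$$
The product rule is $\partial_k(FF')=F^{k\to1}\partial_kF'+(F')^{k\to0}\partial_kF$. Fixing one coordinate increases an $L^r$ norm by a factor of at most $1/p_*$.

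Every $M$ with $\|M\|_{\rm rc}\le1$ is a convex combination of signed permutation matrices. To see this, dominate $|M|$ entrywise by a doubly stochastic matrix $D$. By Birkhoff's theorem, $D$ is the mean of a random permutation matrix. Attach to its entries independent signs with means $M_{il}/D_{il}$. It follows that
$$|\langle B,M\rangle|\le\|B\|_{\rm m}\|M\|_{\rm rc}.\tag{A3}$$

We write $v=GY$, $\Gamma=GW$ and $\Omega=W^\top W$. Then $|\partial_lv_k|\le\Gamma_{kl}\le K$ and $|\partial_j\partial_lv_k|\le\Omega_{jl}$. Also $\|\Gamma\|_{\rm rc}\le Kd$, $\|\Omega\|_{\rm rc}\le K^2$ and $\|J\|_{\rm rc}\le K$. The operator norm of a matrix is at most its $\|\cdot\|_{\rm rc}$ norm.

### A.2 Proof of Lemma 1

Put $u_k=E_kv_k$ and $r_k=\partial_kv_k$. Then $S=S_0+R$, where $S_0=\sum_kx_ku_k$ and $R=\sum_kx_k^2r_k$. Since $|\partial_lR|\le C|r_l|+C\sum_k\Omega_{kl}\le C$, (A1) gives $\operatorname{Var}(R)\le Cn$.

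As $u_k$ does not depend on $z_k$, we have $ES_0=0$ and
$$ES_0^2=\sum_kEu_k^2+\sum_{k\ne l}E(\partial_lu_k\,\partial_ku_l).$$
The first sum is $V_0-\sum_kEr_k^2=V_0+O(n)$. In the second, $E\partial_lu_k=(GJ)_{kl}$, and (A1) gives
$$\sum_{k\ne l}|\operatorname{Cov}(\partial_lu_k,\partial_ku_l)|\le\sum_{j,k,l}\Omega_{jl}\Omega_{jk}\le K^4n .$$
The omitted diagonal terms satisfy $\sum_k(GJ)_{kk}^2\le K^2n$. Hence $ES_0^2=V_0+Q(J)+O(n)$.

Next, $|Q(J)|\le\|GJ\|_F^2$. This is at most $K^2nd$ by the operator norm bound on $J$. It is at most $V_0$ by Bessel's inequality, because $(GJ)_{kl}=E(v_kx_l)$. Thus $ES_0^2\le C\Lambda$, and
$$|V-ES_0^2|\le C(n+\sqrt{n\Lambda})\le C\Lambda/\sqrt d.$$

Finally, $|\partial_l\hat V_0|\le2\sum_k\Gamma_{kl}|v_k|+C\sum_k\Gamma_{kl}^2$, and the last sum is at most $K^2d$. By (A1),
$$\operatorname{Var}(\hat V_0)\le Cd^2(V_0+n)\le C\Lambda^2d/n.\qquad∎$$

### A.3 Proof of Lemma 2

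Write $\Phi(M)=GMG/d$. Let $P$ have entries $P_{k\sigma(k)}=\eta_k\in\{\pm1\}$, so that
$$\Phi(P)_{il}=\frac1d\sum_k\eta_kG_{ik}G_{l\sigma(k)}.$$
Call $k$ and $k'$ *linked* if $\mathcal M_k\cap\mathcal M_{k'}$ and $\mathcal M_{\sigma(k)}\cap\mathcal M_{\sigma(k')}$ are both nonempty. Call $k$ *rich* if it is linked to at least $D=\epsilon^2d^2/c$ indices, and *poor* otherwise.

**Step 1. Discard poor indices.** Let $P'$ be $P$ with its poor rows set to zero. Fix a permutation $\pi$. Let $e_i$ count the poor $k$ with $G_{ik}G_{\pi(i)\sigma(k)}=1$, and put $e_+=\sum_ie_i$.

Two distinct indices counted by the same $e_i$ are linked, and they are counted together for at most $c$ values of $i$. Therefore
$$e_+^2/n\le\sum_ie_i^2\le e_++nDc .$$
This gives $e_+\le n+n\sqrt{Dc}\le2\epsilon nd$. Hence $\|\Phi(P-P')\|_{\rm m}\le2\epsilon n$.

**Step 2. Sample.** Put $\gamma=\log d/(\epsilon^2d)$. The definition of $\epsilon$ gives $1/d\le\gamma\le1$. Form a set $R$ by keeping each rich index independently with probability $\gamma$. Let $P''$ keep the rows of $P$ in $R$, multiplied by $1/\gamma$, and be zero elsewhere.

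Each entry of $\Phi(P''-P')$ is a sum of independent centered terms. Each term is bounded by $\nu=1/(\gamma d)=\epsilon^2/\log d$, and their total variance is at most $\nu$. At most $d^2$ entries of each row can be nonzero. The maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives
$$E\max_l|\Phi(P''-P')_{il}|\le\sqrt{2\nu\log(2d^2)}+\nu\log(2d^2)\le C\epsilon .$$
Sum over $i$, and apply Markov's inequality to this sum and to $|R|$. Together with Step 1, this yields a choice of $R$ with
$$|R|\le3\gamma n,\qquad\|\Phi(P)-\Phi(P'')\|_{\rm m}\le C\epsilon n.$$
Fix such a choice for each $P$.

**Step 3. Count.** Choose a maximal set of rich indices whose sets of linked indices are pairwise disjoint, and call its members seeds. There are at most $n/D$ seeds. By maximality, each rich $k$ shares a linked index with some seed $k_0$. So there are walks of length four from $k$ to $k_0$ and from $\sigma(k_0)$ to $\sigma(k)$.

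The matrix $P''$ is determined by three items:

- the seeds and their images under $\sigma$;
- the set $R$;
- for each $k\in R$, the triple $(\eta_k,k_0,\sigma(k))$, which has at most $2d^8$ possible values given the first item.

The number of possible matrices $P''$ is therefore at most
$$(n^2+1)^{n/D}\sum_{j\le3\gamma n}\binom nj(2d^8)^j\le(n^2+1)^{n/D}(2d^8/\gamma)^{3\gamma n}e^{\gamma n}.$$
Its logarithm is at most $Cn\epsilon^{-2}(c\log n/d^2+\log^2d/d)\le C\epsilon^2n$.

For each $P''$ that occurs, select one signed permutation matrix $\tilde P$ that produces it. Every $\Phi(P)$ is within $C\epsilon n$ of a selected $\Phi(\tilde P)$ in the norm $\|\cdot\|_{\rm m}$.

**Step 4. Remove small entries.** Obtain $B$ from $\Phi(\tilde P)$ by setting to zero the entries of absolute value below $\epsilon$. This changes the matrix by at most $\epsilon n$ in $\|\cdot\|_{\rm m}$. Let $\mathcal B$ be the family of these matrices.

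Let $\sigma$ now be the permutation underlying $\tilde P$. Fix a row $i$ with $r$ surviving entries. For each surviving $l$, put $A_l=\{k\in\mathcal M_i:\sigma(k)\in\mathcal M_l\}$. Then $T=\sum_l|A_l|\ge r\epsilon d$, and distinct sets $A_l$ share at most $c$ elements. The Cauchy–Schwarz inequality over $\mathcal M_i$ gives
$$\frac{T^2}d\le T+r^2c\le T+\frac{T^2c}{\epsilon^2d^2}\le T+\frac{T^2}{2d}.$$
Thus $\sum_l|B_{il}|\le T/d\le2$. For a column $l$, apply the same argument inside $\sigma^{-1}(\mathcal M_l)$. ∎

### A.4 Proof of Theorem 2

For $B\in\mathcal B$, the product rule gives
$$|\partial_l(Y^\top Bx)|\le K\sum_i|B_{il}|+2\bar x\sum_iw_{il}\le C .$$
By (A2) and a union bound, $\ell(J)\le C\epsilon n$ with probability at least $1-2e^{-\epsilon^2n}$. On this event, comparing the objective at $\hat J$ and at $J$ gives $\ell(\hat J)\le C\epsilon n$ and $\|\hat J\|_{\rm rc}\le C$.

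For every signed permutation matrix $P$, Lemma 2 and (A3) now give
$$|\langle\Phi(P),\hat J-J\rangle|\le\ell(\hat J)+\ell(J)+C\epsilon n\|\hat J-J\|_{\rm rc}\le C\epsilon n .$$
The matrix $(\hat J+J)^\top$ is a bounded multiple of a convex combination of such $P$. Hence
$$|Q(\hat J)-Q(J)|=d\,\big|\langle\Phi((\hat J+J)^\top),\hat J-J\rangle\big|\le C\epsilon nd .$$
Since $\epsilon^2n\ge2n/d\to\infty$, the last claim follows from Lemma 1 and Assumption 3. ∎

### A.5 Proof of Theorem 3

Call the copies of $H$ *blocks*, and write $x_\beta$ and $Y_\beta$ for the vectors of block $\beta$. Units that are given no role below have outcome zero.

#### Part 1

**Step 1. The priors.** Let $\mathcal X$ be the set of the $2^m$ possible values of $x_\beta$. Put $b=p_*^{-m}$, so that $2^m\le b\le n^{1/20}$.

For each $(u,v,j)\in\mathcal X\times\mathcal X\times\{1,\dots,m^2\}$, reserve a pool of $N_0=\lceil n^{3/4}\rceil$ blocks. Independently for each pool, draw $\theta_{uvj}$ uniformly from $[0,1]$. Given these, draw independent $\xi_\beta\sim\text{Bernoulli}(\theta_{uvj})$ for the blocks of the pool, and set
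$$Y_\beta=\frac{j-1+\xi_\beta\mathbf 1\{x_\beta=u\}}{m^2}\,v .$$
First and second differences of these outcomes are at most $\bar x/m^2$. So Assumption 2 holds with $w_{ik}=\bar x/m$ inside the block. The pools use at most $2m^2n^{17/20}$ blocks, and they have the same law under both priors.

Pair the remaining blocks, leaving out at most one, and call them *main* blocks. Under the first prior, each main block has a constant outcome vector $x'_\beta$, drawn independently from the law of $x_\beta$. Under the second prior, paired blocks $\beta,\beta'$ have $Y_\beta=x_{\beta'}$ and $Y_{\beta'}=x_\beta$. Finally, assign all roles to blocks by a uniformly random permutation. Both priors are supported on $\mathcal Y(\bar x)$.

**Step 2. The variances.** For fixed outcome functions, different pairs and pool blocks contribute independently to $S$. A pool block contributes variance at most $Cm^4$, so all pools together contribute $o(v_n)$.

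Under the first prior, a main block contributes $\|Hx'_\beta\|^2$. These values are independent, bounded by $Cm^3$, and have mean $\|H\|_F^2$. Chebyshev's inequality gives $V/v_n\to1$ in probability.

Under the second prior, a pair contributes $\operatorname{Var}(2x_\beta^\top Hx_{\beta'})=4\|H\|_F^2$. Hence $V/v_n\to2$.

**Step 3. Total variation.** The data are exchangeable across blocks. It therefore suffices to compare the laws of the histogram of the pairs $(x_\beta,Y_\beta)$.

Use the same roles and treatments under both priors. Let $\Delta(u,v)$ be the histogram of the main blocks under the second prior minus that under the first. Then $\sum_v\Delta(u,v)=0$ for every $u$. The two histograms have equal means, and each of their entries has variance at most $n$. Thus $E|\Delta(u,v)|\le2\sqrt n$.

Condition on the roles, the treatments and the vectors $x'_\beta$. Let $n_{uvj}$ count the blocks in pool $(u,v,j)$ with $x_\beta=u$. Let $Z_{uvj}$ count those among them with $\xi_\beta=1$. A binomial variable with a uniform success probability is uniformly distributed. So the $Z_{uvj}$ are independent and uniform on $\{0,\dots,n_{uvj}\}$. The histogram of the pools is a fixed vector plus
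$$\sum_{u,v,j}Z_{uvj}\big(\mathbf e_{u,\,jv/m^2}-\mathbf e_{u,\,(j-1)v/m^2}\big),$$
where $\mathbf e_{u,y}$ denotes one count in cell $(u,y)$.

Now add $\Delta(u,v)$ to $Z_{uvj}$ for every $j$. The sum over $j$ telescopes, and the displayed vector changes by
$$\sum_{u,v}\Delta(u,v)(\mathbf e_{u,v}-\mathbf e_{u,0})=\Delta.$$
Changing the prior thus has the same effect on the full histogram as shifting the $Z_{uvj}$. The conditional total variation distance is therefore at most
$$\sum_{u,v,j}\frac{|\Delta(u,v)|}{n_{uvj}+1}.$$
Each $n_{uvj}$ is independent of $\Delta$ and is binomial with $N_0$ trials and success probability at least $1/b$. Hence $E(n_{uvj}+1)^{-1}\le b/N_0$. The unconditional distance is at most
$$b^2m^2\cdot2\sqrt n\cdot b/N_0\le2m^2n^{-1/10}\to0 .$$

#### Part 2

**Step 1. The priors.** Take $N'=\lfloor N/2\rfloor$ left blocks and $N'$ right blocks. Put $g_\beta=m^{-1/2}\sum_{k\in\beta}x_k$, and draw independent standard normal variables $\xi_\beta$. Every unit of block $\beta$ has outcome $y_\beta/\sqrt m$.

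Under the first prior, $y_\beta=\xi_\beta+\lambda g'_\beta$, where the constants $g'_\beta$ are drawn independently from the law of $g_\beta$. Under the second, $y_\beta=\xi_\beta+\lambda g_{\beta'}$, where $\beta'$ is the partner of $\beta$ in a uniformly random left-right matching.

With probability $1-o(1)$, we have $\max|\xi_\beta|\le2\sqrt{\log n}\le2\sqrt{m/a}$. The outcomes then lie in $\mathcal Y(K)$ for a fixed $K$. Since $S=m\sum_\beta y_\beta g_\beta$, the two variances are
$$m^2\sum_\beta(\xi_\beta+\lambda g'_\beta)^2\qquad\text{and}\qquad m^2\Big(\sum_\beta\xi_\beta^2+4\lambda^2N'\Big).$$
The stated limits follow from Chebyshev's inequality.

**Step 2. One pair.** Under both priors, $\omega_\beta=(x_\beta,y_\beta)$ has the same law $\mu$. Under the first prior these variables are independent. Let $\varphi$ be the standard normal density, let $g$ have the law of $g_\beta$, and put
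$$f(y,t)=\frac{\varphi(y-\lambda t)}{E\varphi(y-\lambda g)}.$$
With respect to $\mu\otimes\mu$, a matched pair has density $L(\omega_\beta,\omega_{\beta'})=f(y_\beta,g_{\beta'})f(y_{\beta'},g_\beta)$.

Jensen's inequality gives $E\varphi(y-\lambda g)\ge\varphi(y)e^{-\lambda^2/2}$. Therefore
$$\iint L^2\,d\mu\,d\mu\le\big(e^{\lambda^2/2}Ee^{\lambda^2g^2}\big)^2 .$$
By (A2), $g$ is sub-Gaussian uniformly in $m$. We can thus fix $\lambda\in(0,1]$ so that the right side is at most $3/2$.

The symmetric kernel $L$ has eigenvalue one on the constants. Its other squared eigenvalues sum to at most $1/2$. Hence its operator powers satisfy $\operatorname{tr}(L^{2j})\le1+2^{-j}$.

**Step 3. All pairs.** The likelihood ratio between the two data laws is the average, over matchings, of products of $L$. Expand its square and let $\pi$ be a uniform permutation of $N'$ elements. The second moment under the first prior is
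$$E_\pi\prod_{\text{cycles }O}\operatorname{tr}(L^{2|O|})\le\sum_{T\subseteq\{1,\dots,N'\}}2^{-|T|}P(\pi(T)=T)=\sum_{j=0}^{N'}2^{-j}\le2 .$$
The chi-square divergence is at most one, so the total variation distance is at most $1/2$. ∎

### A.6 Proof of Theorem 1

If $c+\sqrt{c\log n}=o(d)$, then $\epsilon\to0$ and Theorem 2 applies.

Otherwise, pass to a subsequence on which $c+\sqrt{c\log n}\gtrsim d$. Put $m_*=\lfloor a\log n\rfloor$. After passing to a further subsequence, one of the following cases holds throughout.

**Case $c>m_*$.** Then $c\gtrsim d$. Take $H$ complete on $c$ vertices. Assumption 1 holds, and part 2 of Theorem 3 applies with $v_n\asymp nd$.

**Case $c\le m_*$.** Then $\sqrt{c\log n}\gtrsim d$. Let $t$ be the largest power of two not exceeding $c-2$. Let $q$ be the largest power of two not exceeding $\min\{d-1,\sqrt{tm_*}\}$. Then $t\ge c/6$, $q\ge t$ and $q\asymp d$.

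Choose an additive subgroup $Z$ of the field $\mathbb F_q$ with $|Z|=t$. On the vertex set $\mathbb F_q\times(\mathbb F_q/Z)$, join $(\alpha,u)$ and $(\alpha',u')$ when $u+u'=\alpha\alpha'$ modulo $Z$. Each vertex has $q$ neighbors, possibly including itself.

A common neighbor $(\alpha'',u'')$ of two distinct vertices satisfies $u-u'=(\alpha-\alpha')\alpha''$ modulo $Z$. This has at most $t$ solutions $\alpha''$, and each determines $u''$. After adding all self-loops, degrees are at most $q+1\le d$ and overlaps are at most $t+2\le c$. This graph $H$ has $q^2/t\le m_*$ vertices, so part 1 of Theorem 3 applies with $v_n\asymp nd$.

In either case, suppose $\hat V$ is universally consistent. By considering nearly worst-case sequences, its convergence is uniform over $\{Y\in\mathcal Y(K):V\ge\kappa nd\}$ for each $\kappa>0$. So $\hat V/V\to1$ in probability under both priors. Thresholding $\hat V/v_n$ then distinguishes the priors with vanishing error, contradicting the total variation bound. ∎

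### A.7 Proofs of Theorem 4 and Proposition 1

**Theorem 4.** We have $EU_i=J_{ii}$ and $|\partial_lU_i|\le C(w_{il}+\mathbf 1\{i=l\})$. By (A1), $\sum_{i,k}|\operatorname{Cov}(U_i,U_k)|\le Cn$. Also $|\partial_l(U^\top GU)|\le Cd$. Hence
$$U^\top GU=\sum_{i,k}G_{ik}J_{ii}J_{kk}+O_p(n+d\sqrt n).$$
Define the symmetric bilinear form
$$Q'(M,M')=\sum_{(l,j)\ne(i,k)}G_{ik}G_{lj}M_{il}M'_{jk}.$$
Lemma 1 then gives
$$V-\hat V_{\rm lin}=Q'(J,J)+o_p(\Lambda).\tag{A4}$$
The coefficients of $Q'$ are nonnegative, and its maximum over pairs of permutation matrices is $\rho(G)nd$. By the convex hull property in A.1, $|Q'(J,J)|\le K^2\rho(G)nd$. This proves sufficiency.

For necessity, take a subsequence on which $\rho(G)$ is bounded away from zero. Let $P,P'$ attain the maximum, and set $Y=(P+P')x\in\mathcal Y(2\bar x)$. Then $V_0\le4nd$ and
$$V_0\ge Q(J)\ge Q'(J,J)\ge2\rho(G)nd.$$
So $V\asymp nd$, and (A4) shows that $\hat V_{\rm lin}/V$ does not tend to one. ∎

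**Proposition 1.** A sum of independent Bernoulli variables with mean at most $\mu$ exceeds $t\ge\mu$ with probability at most $(e\mu/t)^t$. Taking $t=e^2\bar d$ and a union bound over units proves the degree claim.

Fix $\pi$ and $\sigma$. Discard the at most $3n$ pairs with $i=k$, $\pi(i)=\sigma(k)$ or $\pi(i)=k$. Each remaining term $G_{ik}G_{\pi(i)\sigma(k)}$ in the definition of $\rho$ is a product of two distinct edge variables. Each edge variable occurs in at most four terms, so each term shares a variable with at most six others. The terms can therefore be split into seven classes of independent variables. Each class has total mean at most $qn\bar d$.

Put $t=n\bar d\,(e\sqrt q+6/\log(1/q))$. The sum over a class exceeds $t$ with probability at most
$$q^{t/2}\le e^{-3n\bar d}\le n^{-3n}.$$
A union bound over the $7(n!)^2$ classes gives $\rho(G)\le(3n+7t)/(nd)=o(1)$ with probability tending to one. ∎

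### A.8 Proof of Lemma 3

**Step 1. Difference bounds.** Put $h=Gx$. The product rule gives
$$\partial_kS=v_k^{k\to1}+\sum_ih_i^{k\to0}\partial_kY_i .$$
By (A2), both $\|h_i\|_{L^4}$ and $\|v_k-Ev_k\|_{L^4}$ are at most $C\sqrt d$. Hence $b_k:=\|\partial_kS\|_{L^4}\le C(|Ev_k|+\sqrt d)$. It follows that $\max_kb_k\le Cd$ and $\sum_kb_k^2\le C\Lambda$.

A second use of the product rule gives
$$\Theta_{kl}:=\|\partial_l\partial_kS\|_{L^4}\le\Gamma_{kl}+\Gamma_{lk}+C\sqrt d\,\Omega_{kl},$$
so $\|\Theta\|_{\rm rc}\le Cd$.

**Step 2. Stein's method.** Let $\alpha_k=E(\partial_kS\mid z_1,\dots,z_{k-1})$ and $T=\sum_k\alpha_k\partial_kS$. By (A1), $ET=V$. Jensen's inequality gives $\|\alpha_k\|_{L^4}\le b_k$ and $\|\partial_l\alpha_k\|_{L^4}\le\Theta_{kl}$. Thus $\|\partial_lT\|_{L^2}\le C\sum_k\Theta_{kl}b_k$, and $\operatorname{Var}(T)\le Cd^2\Lambda$.

Put $F=(S-ES)/\sqrt V$. By Stein's lemma, the Wasserstein distance is at most the supremum of $|E(Ff(F)-f'(F))|$ over $f$ with $|f'|\le1$ and $|f''|\le2$. By (A1),
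$$E(Ff(F))=V^{-1/2}\sum_kE(\alpha_k\partial_kf(F)).$$
Taylor's theorem gives $|\partial_kf(F)-f'(F)\partial_kF|\le C(\partial_kF)^2$. The distance is therefore at most
$$\frac{\sqrt{\operatorname{Var}(T)}}V+\frac{C\sum_kb_k^3}{V^{3/2}}\le\frac{Cd\sqrt\Lambda}V+\frac{Cd\Lambda}{V^{3/2}} .$$
Under Assumption 3, $V\asymp\Lambda\ge nd$, so this is $O(\sqrt{d/n})$. ∎

### A.9 Proof of Remark 1

The outcomes $Y_i-E\bar Y$ lie in $\mathcal Y(2K)$ and give the same $ES$. By (A1), $\zeta=\bar Y-E\bar Y=O_p(n^{-1/2})$. Subtracting $\zeta$ as well has four effects:

- $S$ changes by $\zeta\,\mathbf 1^\top Gx=O_p(d)=o_p(\sqrt{nd})$;
- $\sqrt{\hat V_0}$ changes by at most $|\zeta|\,\|G\mathbf 1\|=O_p(d)$;
- $U^\top GU$ changes by $O_p(d\sqrt n)=o_p(nd)$;
- $\ell(M)$ changes by $O_p(\sqrt n)=o_p(\epsilon n)$, uniformly in $M$.

Each change is negligible at the scale used in the corresponding proof. ∎
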